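# Referring Expressions in $\mathcal{EL}$ from a Table of Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Areces, Figueira and Gorín showed that a referring expression for a single element of a finite model can be found in $\mathcal{EL}$ or $\mathcal{EL}^+$, or shown not to exist, in time $O(nm)$. Here $n$ counts elements, $m\ge1$ counts tuples, and formulas are represented as directed acyclic graphs. We give a short, self-contained proof. It evaluates the classical recipe for a distinguishing formula directly, letting each instance wait for its subformulas. The proof uses one table of formulas, and needs no simulation algorithm, counters or characterization theorem.

## 1 Referring to an element

To generate a referring expression (GRE) is to find a description that fits one given object of a scene and no other. Areces, Koller and Striegnitz (2008) treat scenes as relational models and descriptions as formulas of a description logic, and leave open the complexity of the problem for $\mathcal{EL}$.

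Areces, Figueira and Gorín (2010, Theorem 2) answer with an $O(nm)$ bound for $\mathcal{EL}$ and its extension $\mathcal{EL}^+$, for single targets and formulas with shared subformulas. Their argument has three parts. A model-theoretic theorem reduces the question to simulations. An $O(n^3m^2)$ refinement procedure computes simulations and records formulas along the way. Finally, they observe that the faster algorithm of Henzinger, Henzinger and Kopke (1995) can be adapted likewise, and omit the details.

In this article we work with formulas from the start. Suppose that $u$ has an $r$-successor $v$, and that for each $r$-successor $w$ of $x$ we know a formula $D[v,w]$ true at $v$ and false at $w$. Then

$$\exists r.\bigwedge_{w}D[v,w] \tag{1}$$

is true at $u$ and false at $x$. This recipe goes back to Hennessy and Milner (1985). On a model with cycles it is circular, so one usually computes a simulation first, or alongside, to learn which instances to use and in what order.

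We simply start all the instances and let each wait for what it needs. An instance that finishes supplies a formula. An instance that stays blocked points to the successor needed to prove that no formula was missed. Since (1) does not mention $u$, one instance serves all the $r$-predecessors of $v$, and this gives the running time.

We fix notation in §2 and give the whole proof in §3. In §4 we compare it with earlier methods and credit its ingredients. In §5 we show that the bound is tight for $\mathcal{EL}$ on sparse models and fails for arbitrary sets of targets.

## 2 Models, languages and similarity

A finite model $\mathcal M=\langle\Delta,\|\cdot\|\rangle$ has a nonempty domain $\Delta$, and interprets unary symbols $p$ as subsets of $\Delta$ and binary symbols $r$ as subsets of $\Delta^2$. Let $n=\#\Delta$, and let $m\geq1$ be the total number of tuples in all the relations, unary ones included. We write

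$$\mathit{suc}_r(x)=\{w\mid (x,w)\in\|r\|\},\qquad \mathit{pre}_r(v)=\{u\mid (u,v)\in\|r\|\}.$$

The formulas of $\mathcal{EL}$ are given by

$$\top\mid p\mid\gamma\wedge\gamma'\mid\exists r.\gamma,$$

and $\mathcal{EL}^+$ also allows $\neg p$. The formula $\exists r.\gamma$ is true at $x$ when $\gamma$ is true at some element of $\mathit{suc}_r(x)$. The other connectives are read as usual, and $\|\gamma\|$ is the set of elements where $\gamma$ is true. From now on $\mathcal L$ is either language.

> **$\mathcal L$-GRE problem (single elements).**
> *Input:* a finite model $\mathcal M$ and a target $u\in\Delta$.
> *Output:* a formula $\varphi\in\mathcal L$ with $\|\varphi\|=\{u\}$, called an $\mathcal L$-RE for $u$, or $\bot$ if there is none.

The best that $\mathcal L$ can do for $u$ is measured by

$$\mathit{sim}_{\mathcal L}(u)=\{x\mid\text{every $\mathcal L$-formula true at $u$ is true at $x$}\}.$$

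This set contains $u$, and an $\mathcal L$-RE for $u$ can exist only if it equals $\{u\}$. It coincides with the simulator set of Areces et al. (2010), but we will not need that fact.

Time is measured on a unit-cost random access machine. The input lists the elements and the tuples of each nonempty relation. As in the original theorem, formulas are directed acyclic graphs (DAGs), so applying a connective to existing formulas creates one node in constant time.

## 3 GRE via waiting jobs

Algorithm 1 fills a table $D$ indexed by $\Delta\times\Delta$. The cell $D[u,x]$ is meant to hold a formula true at $u$ and false at $x$. Each *job* evaluates one instance of (1), using its own variable $\varphi$.

**Algorithm 1: Tabulating differences**

```
1  start with all cells of D empty
2  for each unary p, each u ∈ ‖p‖ and each x ∉ ‖p‖:
3      D[u,x] := p;   if L = EL⁺ then D[x,u] := ¬p
4  run all jobs J(v,r,x) with pre_r(v) ≠ ∅ until none can proceed

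   job J(v,r,x):
5      φ := ⊤
6      for w ∈ suc_r(x):  wait until D[v,w] is filled;  φ := φ ∧ D[v,w]
7      for u ∈ pre_r(v):  D[u,x] := ∃r.φ
```

A cell may be overwritten, which does not alter formulas already built, but it never becomes empty again.

The jobs are run one at a time from a stack, which initially holds all of them. A job that meets an empty cell saves $\varphi$ and its position in line 6, and joins a waiting list attached to that cell. Writing to a cell moves the jobs on its list back to the stack, to resume where they stopped. Each job is thus suspended at most once per iteration of line 6, so the stack eventually runs out. At that point *every job has either finished or is waiting at an empty cell*.

**Lemma 1.** *When Algorithm 1 stops, the following hold for all $u,x\in\Delta$.*

*(a) If $D[u,x]$ is filled, it holds an $\mathcal L$-formula true at $u$ and false at $x$.*

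*(b) If $D[u,x]$ is empty, every $\mathcal L$-formula $\gamma$ true at $u$ is true at $x$.*

*Proof.* (a) We check by induction on time that every write has this property. For line 3 this is immediate. When $J(v,r,x)$ reaches line 7, all conjuncts of $\varphi$ are true at $v$, and each $w\in\mathit{suc}_r(x)$ falsifies one of them. So $\exists r.\varphi$ is true at every $u\in\mathit{pre}_r(v)$ and false at $x$.

(b) We use induction on $\gamma$, for all empty cells at once. The cases $\top$ and $\wedge$ are immediate. If $p$, or $\neg p$ in the case of $\mathcal{EL}^+$, were true at $u$ and false at $x$, line 3 would have filled $D[u,x]$.

Now let $\gamma=\exists r.\delta$, and let $v\in\mathit{suc}_r(u)$ satisfy $\delta$. The job $J(v,r,x)$ has not finished, or it would have filled $D[u,x]$. So it is waiting at an empty cell $D[v,w]$ with $w\in\mathit{suc}_r(x)$. By induction $w$ satisfies $\delta$, and hence $x$ satisfies $\gamma$. ∎

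The theorem follows by conjoining each row and counting loop iterations.

**Theorem 2.** *Let $\mathcal L$ be $\mathcal{EL}$ or $\mathcal{EL}^+$, and let $\mathcal M$ have $n$ elements and $m\ge1$ tuples. In total time $O(nm)$ one can compute, for all $u\in\Delta$, an $\mathcal L$-formula $F(u)$ in DAG form with $\|F(u)\|=\mathit{sim}_{\mathcal L}(u)$, and decide whether this set is $\{u\}$. In particular, the $\mathcal L$-GRE problem for single elements is solvable in time $O(nm)$. The constant does not depend on the vocabulary.*

*Proof.* Run Algorithm 1 and let $F(u)$ be the conjunction of the filled cells in row $u$, or $\top$ if there are none. By Lemma 1(a), $F(u)$ is true at $u$, so $\mathit{sim}_{\mathcal L}(u)\subseteq\|F(u)\|$. Conversely, if $x$ satisfies $F(u)$, then $D[u,x]$ is empty by (a), and $x\in\mathit{sim}_{\mathcal L}(u)$ by (b).

The lemma also shows that $\mathit{sim}_{\mathcal L}(u)=\{u\}$ exactly when $D[u,u]$ is the only empty cell in its row. In that case $F(u)$ is an $\mathcal L$-RE for $u$, and otherwise we answer $\bot$.

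There are at most $m$ nonempty relations, so their membership arrays and adjacency lists can be built in time $O(nm)$. Lines 2–3 take time $O(nm)$ as well. At most $m$ pairs $(v,r)$ have $\mathit{pre}_r(v)\neq\emptyset$, so there are at most $nm$ jobs. Over all jobs, the numbers of iterations of lines 6 and 7 are at most

$$\sum_{v}\sum_{r,x}\#\mathit{suc}_r(x)\le nm\qquad\text{and}\qquad\sum_{x}\sum_{r,v}\#\mathit{pre}_r(v)\le nm .$$

Each iteration costs $O(1)$, including the possible suspension and resumption of its job. Creating the table and reading its rows cost $O(n^2)$.

This last term is $O(nm)$ if at most two elements occur in no tuple, since then $n\le 2m+2$. If there are more such elements, we first delete all but two. They all satisfy the same formulas, so none has an $\mathcal L$-RE, and their deletion changes no truth value at the remaining elements. The answers computed on the smaller model are therefore correct for $\mathcal M$, with each deleted element taking the answers of one of the two kept. ∎

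**Example 3.** In the scene used by Areces et al. (2010), the dog $a$ sniffs itself, the small dog $b$ sniffs $a$, and the small cat $c$ sniffs $b$. The small dog $d$, a beagle, and the cat $e$ sniff each other. Take $\mathcal L=\mathcal{EL}$.

Line 3 separates $b$ from $a$, $c$ and $e$. The job $J(a,\mathit{sniffs},d)$ then reads $\mathit{dog}$ from $D[a,e]$ and writes $\exists\mathit{sniffs}.(\top\wedge\mathit{dog})$ into $D[b,d]$. Hence $b$ has an $\mathcal{EL}$-RE.

By contrast, only $J(a,\mathit{sniffs},b)$ could fill $D[a,b]$, and it waits forever at $D[a,a]$. Hence $a$ has none.

## 4 Comparing GRE methods

The shortest earlier route to the $O(nm)$ bound that we know replaces the algorithm of Henzinger et al. (1995) by the plainer variant of Ilie, Navarro and Yu (2004); see Holík et al. (2018, §3.1) for a compact account. That algorithm maintains a candidate relation, a set of pairs awaiting removal, and counters of surviving successors. It has a separate initialization for missing successors. To obtain referring expressions from it, one proves that:

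1. the counters and pending pairs stay consistent with the candidate relation;
2. the final relation is the largest simulation;
3. the formulas attached to the removals are correct;
4. simulations preserve formulas.

Lemma 1(a) corresponds to step 3, and Lemma 1(b) is the induction of step 4, applied directly to the blocked jobs. Steps 1 and 2 disappear. The only remaining bookkeeping is that a suspended job sits at an empty cell. Missing successors need no special treatment, since line 6 is then an empty loop. Nothing is assumed about the order in which jobs run.

The ingredients themselves are known:

- **Distinguishing formulas.** Celikkan and Cleaveland (1995) obtain them from information saved by a preorder algorithm. Martens and Groote (2023) apply (1) for bisimilarity, guided by precomputed distinguishing depths. Forster et al. (2026) extract such formulas from winning strategies in a quantitative setting.
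- **Indexing by $(v,r,x)$.** Our jobs are indexed like the counters of Ilie et al. (2004), and the two sums in §3 are the usual count for simulation algorithms.
- **Waiting.** Liu and Smolka (1998) compute least fixed points without counters by letting each dependency wait on one unresolved premise. With its formulas erased, Algorithm 1 is propagation of this kind on Horn clauses for non-simulation (cf. Shukla, Hunt and Rosenkrantz, 1996). Reads that block on empty cells are familiar from dataflow programming (Arvind, Nikhil and Pingali, 1989).

Our contribution is to make the construction of the formulas do the propagation, so that the proof reduces to Lemma 1 and a count. There is a cost in memory: we may keep $O(nm)$ formula nodes, whereas the counter method needs only $O(n^2)$ words over a fixed vocabulary.

## 5 On the size of the output

This section is not needed for the proof. It delimits Theorem 2 using the standard device of cycles of coprime lengths. For the size of descriptions written as trees, see Figueira and Gorín (2010).

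Both examples use one unary symbol $p$ and one binary symbol $r$, and every element has exactly one successor. In such a model $\exists r$ distributes over $\wedge$, and $\exists r.\top$ is always true. So a formula holds at $x$ exactly when each of its literals, occurring under $d$ quantifiers, holds $d$ steps after $x$. Note also that a DAG with an occurrence at depth $d$ has at least $d$ nodes.

The first example shows that the bound is tight for $\mathcal{EL}$ on sparse models.

**Example 4.** For $k\ge2$, take disjoint cycles $a_0,\dots,a_{k-1}$ and $b_0,\dots,b_k$. Let $p$ hold exactly at $a_0$ and at $b_1,\dots,b_k$, so that $n=2k+1$ and $m=3k+2$. The formula $\bigwedge_{i=0}^{k}(\exists r.)^{ik}p$ is an $\mathcal{EL}$-RE for $a_0$: the conjunct $i=0$ excludes the other $a_j$, and the conjunct $i=j$ excludes $b_j$.

In any $\mathcal{EL}$-RE for $a_0$, the symbol $p$ occurs only at depths of the form $ik$. To exclude $b_k$, some occurrence must satisfy $k+ik\equiv0\pmod{k+1}$, which forces $i\ge k$. Every such DAG therefore has at least $k^2=\Omega(nm)$ nodes.

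Areces et al. (2010) define the GRE problem for a target set, and then confine their discussion to single elements. Theorem 2 also provides descriptions for the sets $\mathit{sim}_{\mathcal L}(u)$. For arbitrary sets no polynomial time bound is possible, in line with the hardness results of Funk et al. (2019) on separating sets of examples.

**Example 5.** Take one cycle for each of the first $k$ primes, with $p$ true only at position $0$ of each. Add an element $z$ with a loop, where $p$ is false. Let $Q\ge2^k$ be the product of these primes, and let $T$ consist of position $1$ of every cycle. Then $T=\|(\exists r.)^{Q-1}p\|$.

Any $\mathcal{EL}^+$-formula defining $T$ fails at $z$, so it contains an unnegated $p$ at some depth $d$. Since it holds throughout $T$, each of the primes divides $d+1$. Its DAG thus has at least $Q-1$ nodes. The model has size polynomial in $k$, because the $k$th prime is $O(k\log k)$.

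## 6 Conclusions

For single targets and formulas in DAG form, the $O(nm)$ bound for $\mathcal{EL}$ and $\mathcal{EL}^+$ follows from the semantics of $\exists r$ and a waiting list. Finished jobs produce the descriptions, and blocked jobs show that the language can do no better.

We have made no attempt to produce short or natural descriptions. Lemma 1 holds for any order of the jobs, and also if a write to a filled cell is skipped, so there is room to build in preferences without changing the proof of correctness.
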